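# Orthant Models of Symmetric Cones and the Communication Cost of a Qudit

Claude

*Autonomous unpublished manuscript*

**Key words:** Symmetric cones, Jordan algebra, Second order cone, Bilinear programming, Communication complexity

## Abstract

In a common Jordan frame, the inner product of a symmetric cone is that of a nonnegative orthant. We ask how large an orthant must be to reproduce this inner product on average, within $\varepsilon$, when there is no common frame. Fix an irreducible cone of rank $r\ge2$ and Peirce constant $d$, and put $\kappa=d(r-2)$. We prove that a finite orthant achieves error zero if and only if $\kappa\le3$. For $\kappa\ge4$, with the exceptional cone excluded, the least dimension is $\varepsilon^{-(\kappa-4)/2+o(1)}$. In particular, for fixed $r\ge4$, simulating the transmission of an $r$-level quantum system with shared randomness costs $(r-4+o(1))\log_2(1/\varepsilon)$ classical bits in the worst case, with or without interaction.

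## 1 Introduction

Let $V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, identity $e$ and inner product $\langle x,z\rangle=\operatorname{tr}(x\circ z)$. A *state* is an element $x\in\mathcal K$ of trace one. A *measurement* is a finite list $Z=(z_j)$ in $\mathcal K$ with sum $e$. For the orthant $\mathbb R^N_+$, states are probability vectors, and measurements are lists of nonnegative vectors that sum to the all-ones vector.

An *orthant model* of size $N$ and error $\varepsilon$ consists of a random variable $\theta$ and two jointly measurable maps. The first sends each state $x$ to a state $\lambda_\theta(x)$ of $\mathbb R^N_+$. The second sends each measurement $Z$ to a measurement $(\omega_{\theta,j}(Z))_j$ of $\mathbb R^N_+$. We require

$$\sum_j\Big|\langle x,z_j\rangle-\mathbb E\,\lambda_\theta(x)^T\omega_{\theta,j}(Z)\Big|\le\varepsilon\qquad\text{for all }x,Z.\tag{1}$$

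Let $N(\varepsilon)$ be the least size of such a model.

When $x$ and all $z_j$ share a Jordan frame, their eigenvalue vectors give these inner products exactly. The Q method of Alizadeh, Haeberly and Overton [1], extended to second order cones by Alizadeh and Xia [2], keeps its iterates in that situation and so can handle them as in linear programming. The number $N(\varepsilon)$ measures how much of this reduction survives when the coordinates must be drawn before $x$ and $Z$ are known. It also governs which orthants relax all bilinear programs over the states and measurements of $\mathcal K$ (Corollary 4).

For complex Hermitian matrices, (1) is the problem of simulating a quantum channel with shared randomness and one of $N$ classical messages. Toner and Bacon [15] simulate a qubit with two bits for projective measurements, and [14] extends this to all measurements. Regev and Toner [13] treat two-outcome correlations, which correspond to second order cones of any dimension. In [11] the expected communication is shown to be finite in every dimension. The worst case remained open until de Gois, Santos and Vieira [7] proved that it is finite for three levels and infinite for four. For $r\ge4$ levels, the best upper bound known to us is $N(\varepsilon)=O(\varepsilon^{-(r-1)})$; see Castellano, Sekatski and Brunner [5].

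In this paper we show that the true exponent is $r-4$. More generally, we find the exponent for every irreducible symmetric cone except the exceptional one, and we list all symmetric cones with $N(0)<\infty$. Real symmetric matrices belong to this list exactly up to order five. Section 2 contains the lower bound and a geometric construction. Section 3 turns the construction into a model and collects the results in Theorem 1.

The algebra is fixed throughout. The letter $C$ and the $O(\cdot)$ notation denote constants that may depend on it and on other fixed parameters, but never on $\varepsilon$.

## 2 Algebraic and geometric properties

### 2.1 Algebraic notions

We use the following facts from [8]. A simple algebra of rank $r\ge2$ is one of these:

- the algebra of the second order cone in $\mathbb R^{d+2}$, with $r=2$;
- the Hermitian $r\times r$ matrices, $r\ge3$, over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, with $d=1,2,4$;
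- the exceptional algebra of Hermitian $3\times3$ octonion matrices, with $d=8$.

Every element of $\mathcal K$ is a nonnegative combination of the primitive idempotents of a Jordan frame. The primitive idempotents form a compact manifold of dimension $d(r-1)=\kappa+d$, on which the automorphisms act transitively and isometrically.

Until Corollary 3, $V$ is of the first or second kind.

**PROPOSITION 1** *Let $0<\delta\le1$. The primitive idempotents can be partitioned into $O(\delta^{-\kappa-d})$ Borel cells, each contained in a patch $\{c(y):y\in\mathbb R^{\kappa+d},\ |y|\le1\}$ of diameter $O(\delta)$, with the following property. There are $r-1$ splittings of the coordinates, $y=(s,p)\in\mathbb R^\kappa\times\mathbb R^d$, such that for every primitive idempotent $c'$ the function*

$$F(y)=(1+\delta^2|y|^2)\langle c(y),c'\rangle$$

*is either constant or, in one of the splittings, has the form*

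$$F(y)=\mu\sum_{i=1}^d(p_i-q_i-a_i^Ts)^2,\qquad 0<\mu\le\delta^2,\quad |a_i|\le\sqrt r.\tag{2}$$

**Proof:** By transitivity and a covering argument it suffices to construct one patch, as the image of the ball of radius $\delta$ in a fixed chart.

For matrices, let $y\in\mathbb F^{r-1}$, $\xi=(1,\delta y)$ and $c(y)=\xi\xi^*/|\xi|^2$. If $c'=\xi'\xi'^*$ with $|\xi'|=1$, then

$$F(y)=\Big|\bar\xi'_0+\delta\sum_{l\ge1}\bar\xi'_ly_l\Big|^2.$$

Unless $F$ is constant, choose $l\ge1$ with $|\xi'_l|$ largest and factor out $\delta\bar\xi'_l$ on the left. Taking $p=y_l$ and passing to real components gives (2).

For the second order cone, $c=\frac12(1,\xi)$ with $\xi$ a unit vector, and $\langle c,c'\rangle=\frac14|\xi+\xi'|^2$. Let $\delta y$ and $y'$ be the stereographic coordinates of $\xi$ and $-\xi'$. Then $F(y)=|\delta y-y'|^2/(1+|y'|^2)$, or $F=1$ if $y'=\infty$. ■

### 2.2 Points, hyperplanes and the lower bound

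Call $u=(s,p)\in\mathbb F^k\times\mathbb F$ a *point* and $v=(a,q)\in\mathbb F^k\times\mathbb F$ a *hyperplane*, and write

$$[u,v]=p-q-a^*s.$$

For bounded nonnegative Borel functions $f,g$ of bounded support, and real $\tau$, define

$$\varphi_{f,g}(\tau)=\iiint f(s,p)\,g(a,p-a^*s-\tau)\,ds\,da\,dp.\tag{3}$$

In this subsection $k=r-2\ge1$, so $\kappa=dk$. Each $s_j$ and $a_j$ is restricted to the unit cube of $\mathbb F\cong\mathbb R^d$, and norms are $L^2$ norms.

Let $X_j$ be the space with coordinates $(s_1,\dots,s_j,a_{j+1},\dots,a_k,p)$. Thus $X_0$ consists of hyperplanes and $X_k$ of points. Define $P_j:L^2(X_{j-1})\to L^2(X_j)$ by

$$(P_jh)(\dots,s_j,\dots,p)=\int h(\dots,a_j,\dots,p-\bar a_js_j)\,da_j.$$

The shift $(S_\tau h)(\dots,p)=h(\dots,p-\tau)$ commutes with every $P_j$, and $\varphi_{f,g}(\tau)=\int f\,S_\tau P_k\cdots P_1g$.

Take the Fourier transform in $p$. At frequency $\chi\in\mathbb R^d$, the kernel of $P_j$ is $\exp(-i|\chi|\,s_j^TUa_j)$ with $U$ orthogonal, because the norm of $\mathbb F$ is multiplicative. By Plancherel's theorem its operator norm at this frequency is at most

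$$\min\{1,(2\pi/|\chi|)^{d/2}\}.\tag{4}$$

The multiplier of $(I-S_\tau)^2$ is at most $\min\{4,|\chi|^2\tau^2\}$ in modulus. Since $d\le4$,

$$\|(I-2S_\tau+S_{2\tau})P_j\|\le\Delta:=C|\tau|^{d/2}.\tag{5}$$

Spectral bounds for the Radon transform were used in communication complexity by Klartag and Regev [9]. Smoothing alone does not suffice here, because the function $\tau^2$ that we must simulate is itself smooth. The next inequality also uses positivity. Its proof is a multiplicative version of the direct sum argument for information cost [3].

**PROPOSITION 2** *For all $f,g\ge0$ as above and all real $\tau$,*

$$\varphi_{f,g}(\tau)\le4k\,\varphi_{f,g}(0)+C|\tau|^{\kappa/2}\|f\|\|g\|.$$

**Proof:** Write $\varphi=\varphi_{f,g}$. By shifting $g$, it suffices to prove the inequality with $\varphi(0)$ and $\varphi(\tau)$ interchanged. We may assume $\tau\ne0$ and $M:=\varphi(0)>0$.

On $X_j$ put

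$$g_j=P_j\cdots P_1g,\qquad f_j=P_{j+1}^*\cdots P_k^*f,\qquad \pi_j=f_j/g_j.$$

Then $\int f_jg_j=M$ for each $j$.

Draw $(s,a,p)$ with density $f(s,p)g(a,p-a^*s)/M$. Map it to $X_j$ by keeping $s_1,\dots,s_j,a_{j+1},\dots,a_k$ and taking $p-\sum_{l>j}\bar a_ls_l$ as last coordinate. Its image has density $f_jg_j/M$. Hence each $\pi_j$ becomes an almost surely positive and finite random variable, and

$$\mathbb E\,\pi_k\le\|f\|^2/M,\qquad \mathbb E\,\pi_0^{-1}\le\|g\|^2/M.\tag{6}$$

The images in $X_j$ and $X_{j-1}$ have joint density $(f_j\otimes g_{j-1})/M$ with respect to the kernel of $P_j$.

Fix $W>0$ and $j\ge1$. For real $t$ let

$$A_t=\sqrt{f_jg_j}\;\pi_j^{it},\qquad B_t=\sqrt{f_{j-1}g_{j-1}}\;(W\pi_{j-1})^{-it},$$

each being zero where its square root vanishes. Both have norm $\sqrt M$. Let $t$ have the Cauchy distribution with characteristic function $e^{-|\cdot|/2}$. Then

$$\sqrt W\;\mathbb E_t\,A_t\otimes B_t=\min\{f_j\otimes g_{j-1},\;W\,g_j\otimes f_{j-1}\}.$$

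Let $m(\tau)$ be the integral of the right side against the kernel of $S_\tau P_j$. By (5),

$$m(0)-2m(\tau)+m(2\tau)\le\sqrt W\Delta M.$$

We also have $m(2\tau)\ge0$, $m(\tau)\le\varphi(\tau)$ and $m(0)\ge M\Pr(\pi_j/\pi_{j-1}\le W)$. Therefore

$$\Pr(\pi_j/\pi_{j-1}\le W)\le2\varphi(\tau)/M+\sqrt W\Delta.$$

If none of these $k$ events occurs, then $\sqrt{\pi_k/\pi_0}>W^{k/2}$. By (6) and the Cauchy–Schwarz and Markov inequalities, this has probability at most $W^{-k/2}\|f\|\|g\|/M$. Thus

$$M\le2k\varphi(\tau)+k\sqrt W\Delta M+W^{-k/2}\|f\|\|g\|.$$

Take $\sqrt W=1/(2k\Delta)$. ■

A *test scheme* of size $N$ and error $\varepsilon$ consists of random, jointly measurable functions $f_i,g_i$, $i\le N$, from primitive idempotents to $[0,1]$, such that

$$\sum_if_i(c)g_i(c')\le1,\qquad\Big|\mathbb E\sum_if_i(c)g_i(c')-\langle c,c'\rangle\Big|\le\varepsilon.$$

An orthant model, applied to the measurements $(c',e-c')$, gives a test scheme. So does an interactive protocol with at most $N$ transcripts for each value of $\theta$, because the probability of a transcript followed by acceptance factors in this way.

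**COROLLARY 1** *For $r\ge3$, every test scheme of error $\varepsilon\in(0,1)$ has $N\ge C^{-1}\varepsilon^{-(\kappa-4)/2}$.*

**Proof:** Associate with $u$ and $v$ the primitive idempotents determined by $\xi=(1,s,p)$ and $\xi'=(-\bar q,-a,1)$. Their inner product is $|[u,v]|^2/(|\xi|^2|\xi'|^2)$.

Restrict $f_i$ to points with $p$ in the unit cube. Restrict $g_i$ to a bounded range of $q$ that contains all resulting values of $p-a^*s-\tau$ with $|\tau|\le1$. For such $\tau$,

$$\mathbb E\sum_i\varphi_{f_i,g_i}(0)\le\varepsilon,\qquad\mathbb E\sum_i\varphi_{f_i,g_i}(\tau)\ge\tau^2/C-\varepsilon.\tag{7}$$

Moreover $\sum_i\|f_i\|\|g_i\|\le\sum_i(\int f_i\int g_i)^{1/2}\le C\sqrt N$. Proposition 2 now gives

$$\tau^2\le C\varepsilon+C|\tau|^{\kappa/2}\sqrt N.$$

For small $\varepsilon$ take $\tau^2=2C\varepsilon$. For the remaining $\varepsilon$ use $N\ge1$. ■

The complex case of the next statement is due to [7].

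**COROLLARY 2** *If $\kappa=4$, the least size of a test scheme tends to infinity as $\varepsilon\to0$.*

**Proof:** Keep the bounded domains of the last proof. Between them, $S_\tau P_k\cdots P_1$ is a compact operator. Indeed, its high frequency part has small norm by (4), and its low frequency part has a bounded kernel. So $\varphi_{f,g}(\tau)$ is continuous on the weakly compact set of pairs with $0\le f,g\le1$.

A test scheme defines a measure of mass $N$ on this set. If $N$ stays bounded along a sequence $\varepsilon\to0$, then by (7) a limit measure $\Lambda$ satisfies

$$\int\varphi_{f,g}(0)\,d\Lambda=0,\qquad\int\varphi_{f,g}(\tau)\,d\Lambda\ge\tau^2/C.$$

For $\Lambda$-almost every pair, $h=P_k\cdots P_1g$ vanishes almost everywhere on $\{f>0\}$. By (4), $h$ has two derivatives in $p$, with uniformly bounded $L^2$ norms. The weak derivatives of a Sobolev function vanish almost everywhere on its zero set. Applying this twice in the direction of $\operatorname{Re}p$, we get

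$$\tau^{-2}\big(\varphi_{f,g}(\tau)+\varphi_{f,g}(-\tau)\big)=\tau^{-2}\int f\,(S_\tau-2I+S_{-\tau})h\;\longrightarrow\;\int f\,\partial^2h=0.$$

The left side is uniformly bounded, so dominated convergence gives a contradiction. ■

### 2.3 A self-similar configuration

From here on points and hyperplanes are real, and $s,a\in\mathbb R^k$ are unrestricted. The *translation* by $(s_0,a_0,p_0)$ acts by

$$(s,p)\mapsto(s+s_0,\;p+p_0+a_0^Ts),\qquad(a,q)\mapsto(a+a_0,\;q+p_0-(a+a_0)^Ts_0).$$

It preserves $[u,v]$ and volume. A *similarity of ratio $\rho$* is the dilation $(s,p)\mapsto(\sqrt\rho\,s,\rho p)$, $(a,q)\mapsto(\sqrt\rho\,a,\rho q)$, followed by a translation. It multiplies $[u,v]$ by $\rho$ and volume by $\rho^{1+k/2}$.

We need nearly as many similarities as volume permits, with no incidences between different images. This is a self-similar form of the minimal distance problem of Cohen, Pohoata and Zakharov [6]. For that problem, [10] gives a fractal construction and [12] gives the sharp planar exponent. We use digits and a sum of squares, following Behrend [4].

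**PROPOSITION 3** *For each $k\ge1$ there are arbitrarily small $\alpha>0$ for which the following exist: a ratio $\rho\in(0,1)$, similarities $T_1,\dots,T_n$ of ratio $\rho$ with $n=\rho^{-1-k/2+\alpha}$, and nonempty compact sets $U$ of points and $U'$ of hyperplanes, such that*

1. *the sets $T_iU$ are disjoint and lie in the interior of $U$, and likewise for $U'$;*
2. *$[u,v]\ne0$ on $T_iU\times T_jU'$ whenever $i\ne j$.*

**Proof:** Fix an integer $P\ge4$, then a small $\beta>0$ depending on $P$ and $k$, and then a large integer $b$. Put $\rho=b^{-2P}$.

A *digit* is a pair $(\sigma,w)$. Here $\sigma=(\sigma_1,\dots,\sigma_{P-2})$ with each $\sigma_m\in\mathbb Z^k\cap[0,\beta b]^k$, and $w\in b^3\mathbb Z\cap[0,b^{2P}/32]$. The similarity belonging to this digit uses the translation by

$$s=\sum_mb^{-m(P-1)}\sigma_m,\qquad a=\sum_mb^{m(P-1)}\sigma_m,\qquad p=\tfrac12|\sigma|^2+w.$$

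The number of digits is of order $b^{k(P-2)+2P-3}$. So $\alpha\to(2k+3)/(2P)$ as $b\to\infty$.

On points, all these maps are contractions in the norm $|s|+\gamma|p|$ if $\gamma>0$ is small. The same holds on hyperplanes. Each infinite digit sequence $D$ therefore determines a limit point $u(D)$ and a limit hyperplane $v(D)$. Let $(s_j,a_j,p_j)$, $j\ge0$, be the translations of $D$, and use primes for a second sequence $D'$. Composing the maps gives

$$\begin{aligned}[u(D),v(D')]={}&\sum_j\rho^j(p_j-p_j')+\sum_{j<l}\rho^{(j+l)/2}(a_j-a_j')^Ts_l\\&-\sum_{j\ge l}\rho^{(j+l)/2}a_j'^T(s_l-s_l').\end{aligned}\tag{8}$$

This vanishes for $D=D'$. We claim that it vanishes in no other case.

If the sequences have the same $\sigma$ parts, (8) equals $\sum_j\rho^j(w_j-w_j')$. Its first nonzero term dominates the rest.

Otherwise let $j_0$ be the first index at which the $\sigma$ parts differ, and divide (8) by $\rho^{j_0}$. Earlier indices contribute only through their $w$ parts, and these contributions lie in $b^3\mathbb Z$. Working modulo $b^3$, we may thus assume $j_0=0$. Let $\sigma\ne\sigma'$ be the leading $\sigma$ parts and put $\ell=|\sigma-\sigma'|\ge1$.

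Expand the last two sums of (8). Each resulting term is an integer of modulus at most $k\beta^2b^2$ multiplied by $b^{-E}$, where

$$E=JP+\nu(P-1),\qquad J=j+l,\qquad|\nu|\le P-3.$$

Here $\nu$ is the index $m$ taken from $s$ minus the index $m$ taken from $a$. There are three cases.

- If $J+\nu<0$, then $E=(J+\nu)P-\nu\le-3$, so the term lies in $b^3\mathbb Z$.
- If $J+\nu=0$, then $E=J$.
- If $J+\nu>0$, then $E=(J+\nu)(P-1)+J\ge J+3$.

In particular, $E$ is never $-1$ or $-2$. Modulo $b^3$, the terms with $E=0$ and the term $p_0-p_0'$ add up to

$$\tfrac12|\sigma|^2-\tfrac12|\sigma'|^2-\sigma'^T(\sigma-\sigma')=\tfrac12\ell^2.$$

The terms with $E=1$ have $J=1$. They are linear in $\sigma-\sigma'$ and total at most $2\sqrt{kP}\,\beta\ell$ in modulus. The terms with $E\ge2$ total at most

$$kP^2\beta^2b^2\sum_{J\ge0}(J+1)b^{-\max(2,J)}=O(\beta^2).$$

The terms $\rho^j(p_j-p_j')$ with $j\ge1$ total at most $1/16+O(\beta^2)$. These bounds are uniform in $b$.

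For small $\beta$, the errors sum to at most $\ell^2/4$, and $\ell^2\le b^2$. So the expression is congruent modulo $b^3$ to a number in $[\ell^2/4,3\ell^2/4]\subset(0,b^3)$. The claim follows.

The claim implies that $u(\cdot)$ and $v(\cdot)$ are injective. Hence their compact ranges have disjoint images under the $T_i$ and satisfy statement 2. Take for $U$ and $U'$ small closed neighborhoods of these ranges in the contracting norms. ■

## 3 The method

The basic step expresses $[u,v]^2$ through a single random product of nonnegative functions. Say that a function of $(u,v)$ has *weight at most $H$* on a given domain if it equals $H\,\mathbb Ef(u)g(v)$ there, for random Borel functions $f,g$ with values in $[0,1]$. Weights add under nonnegative sums and integrals, since one can select a term at random in proportion to its weight.

**PROPOSITION 4** *Fix $R>0$ and consider the domain $|u|,|v|\le R$.*

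1. *If $k=3$, then $[u,v]^2$ has finite weight.*
2. *If $k=4$ and $\eta>0$, then for $0<\varepsilon<1$ the function $[u,v]^2$ is uniformly within $\varepsilon$ of a function of weight $O(\varepsilon^{-\eta})$.*

**Proof:** Apply Proposition 3 with $\alpha<1/2$, and with $\alpha\le2\eta$ if $k=4$. Let $G$ be a random translation whose parameters are uniform in a cube about the origin. Choose the cube so small that $GT_iU\subset U$ and $GT_iU'\subset U'$ always hold.

With $i$ uniform, the Markov chain $u\mapsto GT_iu$ is a Feller chain on the compact set $U$, so it has a stationary law. This law has a bounded density $\bar f$, because the law of $Gu$ has a density bounded uniformly in $u$. Define $\bar g$ on $U'$ in the same way.

We construct random pairs $(f^l,g^l)$. For a fair bit $B$, put $f^0=2B\bar f$ and $g^0=2(1-B)\bar g$. Given $n$ independent copies $(f^{l,i},g^{l,i})$ of $(f^l,g^l)$ and an independent $G$, put

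$$f^{l+1}=\frac1n\sum_i(GT_i)_*f^{l,i},\qquad g^{l+1}=\frac1n\sum_i(GT_i)_*g^{l,i}.$$

The star denotes the image of a density. Stationarity gives $\mathbb Ef^l=\bar f$ and $\mathbb Eg^l=\bar g$ almost everywhere. The summands have disjoint supports, and $n\rho^{1+k/2}=\rho^\alpha$, so

$$0\le f^l,g^l\le C\rho^{-\alpha l}.\tag{9}$$

Set

$$\Phi_l=\mathbb E\,\varphi_{f^l,g^l},\qquad\psi=n^{-2}\sum_{i\ne j}\varphi_{(T_i)_*\bar f,\,(T_j)_*\bar g}.$$

The function $\psi$ is bounded, nonnegative and compactly supported, and $\int\psi=1-1/n>0$. By Proposition 3 it vanishes near zero.

Applying a similarity of ratio $\rho$ to both densities changes $\varphi(\tau)$ into $\rho^{-1}\varphi(\tau/\rho)$. Separating equal from unequal indices, and using independence for the latter, we find

$$\Phi_{l+1}(\tau)=\psi(\tau)+(n\rho)^{-1}\Phi_l(\tau/\rho).$$

Since $\Phi_0=0$, this gives $\Phi_l(\tau)=\sum_{j<l}(n\rho)^{-j}\psi(\tau/\rho^j)$.

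Next, a change of variables of Jacobian one shows that

$$\int f(Tu)g(Tv)\,dT=\varphi_{f,g}([u,v]),$$

where $T$ runs over all translations with Lebesgue measure on their parameters. For bounded $u,v$ and supports in $U,U'$, only a fixed bounded set of translations contributes. By (9), $\Phi_l([u,v])$ has weight $O(\rho^{-2\alpha l})$ on every bounded domain.

Put $\zeta=n\rho^3=\rho^{2-k/2+\alpha}$, which is less than one. Comparing coefficients gives

$$\Psi_L(\tau):=\sum_{j<L}\rho^{2j}\psi(\tau/\rho^j)=\sum_{l=1}^{L-1}(1-\zeta)\zeta^{l-1}\Phi_l(\tau)+\zeta^{L-1}\Phi_L(\tau).$$

For $L=\infty$ the last term is omitted. Hence $\Psi_L([u,v])$ has weight

$$O\Big(\sum_{l\le L}\rho^{(2-k/2-\alpha)l}\Big),\qquad\text{and}\qquad\sup|\Psi_\infty-\Psi_L|=O(\rho^{2L}).\tag{10}$$

Finally we average over scales. For $A>0$,

$$\int_{\rho A\le|t|\le A}\Psi_\infty(\tau/t)\,|t|\,dt=\int_{|t|\le A}\psi(\tau/t)\,|t|\,dt=\tau^2\int_{|w|\ge|\tau|/A}\frac{\psi(w)}{|w|^3}\,dw.$$

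Since $\psi$ vanishes near zero, for large $A$ the last integral is the same positive constant for all values $\tau=[u,v]$ on our domain. Dividing $s,p,q$ by $t$ divides $[u,v]$ by $t$, and it keeps $u,v$ bounded for $\rho A\le|t|\le A$. So $[u,v]^2$ is within $O(\rho^{2L})$ of a function with the weight in (10).

For $k=3$ take $L=\infty$, for which the series converges. For $k=4$ take $\rho^{2L}$ of order $\varepsilon$, with a small constant. The weight is then $O(\varepsilon^{-\alpha/2})$. ■

We now describe the model as a protocol. The distribution of the sender's message is $\lambda_\theta(x)$, and the receiver's response probabilities form $\omega_{\theta,j}(Z)$.

If $\kappa\le3$, put $k=3$ and $\varepsilon=0$, and pad the vectors $s,a_i$ of (2) with zeros. Otherwise put $k=4$. Write $s=(s',s'')$ and $a_i=(a_i',a_i'')$, where the first parts lie in $\mathbb R^k$. Choose a large constant $R_0$ and then a larger constant $R$, both depending only on $V$. Take $f,g$ and $H\ge1$ from Proposition 4. Use the cells of Proposition 1 with $\delta=\delta_0H^{-1/2}$, where $\delta_0>0$ is a small constant.

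**Shared randomness.** Draw the pair $(f,g)$, a uniform splitting, and a uniform index $i\in\{1,\dots,d\}$, independently.

**Sender, given $x$.**

1. Draw an idempotent $c$ from a spectral decomposition of $x$, with the eigenvalues as probabilities. Send its cell, and write $c=c(y)$.
2. For each monomial $y^I$ of degree one or two, send a random sign with mean $m_I=y^I/(1+\delta^2|y|^2)$.
3. Split $y=(s',s'',p)$ by the shared splitting. If $\kappa>4$, round each coordinate of $s''$ without bias to a neighboring multiple of $\sqrt\varepsilon$, and send the result $\tilde s''$.
4. Send a bit $B$ with mean $f(s',p_i)/(1+\delta^2|y|^2)$.

**Receiver, given $Z$.**

1. Decompose the elements of $Z$ spectrally. This gives a finer measurement $(t_jc_j')_j$, with $c_j'$ primitive, $t_j\ge0$ and $\sum_jt_j=r$. Its outcomes are merged again at the end.

2. For each $c'=c_j'$ compute a number $Y_j$ from the polynomial $F(y)=F_0+\sum_IF_Iy^I$ of Proposition 1.

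   (a) If $F$ is constant, or if $|q|>R_0$ in (2), substitute the received signs for the $m_I$ in the identity
   $$\langle c,c'\rangle=F_0\Big(1-\delta^2\sum_lm_{ll}\Big)+\sum_IF_Im_I,$$
   where $m_{ll}$ belongs to $y_l^2$. Let $Y_j$ be the result.

   (b) Otherwise, if the shared splitting is the one chosen for $c'$ in (2), put
   $$Y_j=d(r-1)\,\mu H\,B\,g(a_i',\,q_i+a_i''^T\tilde s'').$$
   For any other splitting put $Y_j=0$.

3. Call $j$ *large* if $\langle c(0),c_j'\rangle\ge1/(2r)$. Let $(w_j)$ be the probability vector proportional to $t_j$ on the large indices and zero elsewhere. Output $j$ with probability
$$t_jY_j+w_j\Big(1-\sum_lt_lY_l\Big).\tag{11}$$

**End**

The spectral decompositions and splittings are chosen by fixed Borel rules.

**THEOREM 1** *Let $V$ be a simple Euclidean Jordan algebra of rank $r\ge2$ and Peirce constant $d$, other than the exceptional algebra. Put $\kappa=d(r-2)$.*

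1. *If $\kappa\le3$, then $N(0)<\infty$.*
2. *If $\kappa\ge4$, then $N(\varepsilon)\to\infty$ as $\varepsilon\to0$. For every $\eta>0$ and $0<\varepsilon<1$,*
$$C^{-1}\varepsilon^{-(\kappa-4)/2}\le N(\varepsilon)\le C_\eta\,\varepsilon^{-(\kappa-4)/2-\eta}.$$

*The lower bounds also hold for the number of transcripts of an interactive protocol, even if the states are primitive idempotents and the measurements have two outcomes.*

**Proof:** The lower bounds are Corollaries 1 and 2. For the upper bounds, condition on the sender's idempotent $c$ and put $h=1/(8r^2)$. We first show that

$$Y_j\ge0,\qquad|Y_j-\langle c,c_j'\rangle|\le h,\qquad|\mathbb EY_j-\langle c,c_j'\rangle|\le C\varepsilon.\tag{12}$$

In case (a), $Y_j$ is unbiased, and $F_0=\langle c(0),c'\rangle\in[0,1]$. For constant $F$, (12) is immediate when $\delta_0$ is small. Otherwise $F_0=\mu|q|^2$, and so

$$|F_I|\le C\mu(1+|q|)=O(\delta).$$

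Thus $Y_j$ is within $O(\delta)$ of its mean. Also $Y_j\ge\mu\big(|q|^2/2-C(1+|q|)\big)$, which is nonnegative if $R_0$ is large.

In case (b), the arguments of $f$ and $g$ have norm at most $R$, if $R$ was chosen large enough. Both $Y_j$ and $\langle c,c'\rangle$ lie in $[0,CH\delta^2]=[0,C\delta_0^2]$. Rounding $s''$ changes the expectation of each square in (2) by a variance of size $O(\varepsilon)$. Averaging over the splitting and the index $i$, and using Proposition 4, gives the bound on the bias. This proves (12) for small $\delta_0$.

We may also assume that $|\langle c-c(0),c_j'\rangle|\le h$. Since $\sum_jt_j\langle c(0),c_j'\rangle=1$, and the indices that are not large contribute at most $1/2$, the $t_j$ of the large indices sum to at least $1/2$. So $w_j\le2t_j$.

By (12), the defect $1-\sum_lt_lY_l$ has modulus at most $rh$, and its mean is $O(\varepsilon)$. For large $j$, the number (11) is therefore at least

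$$t_j\big(1/(2r)-2h-2rh\big)\ge0.$$

For the other indices it equals $t_jY_j\ge0$. These numbers sum to one, so they are probabilities. Given $c$, the $w_j$ are not random. Hence the error in (1) is $O(\varepsilon)$, and it is zero if $\kappa\le3$. Averaging over $c$ and merging outcomes do not increase it.

It remains to count messages. There are $O(H^{(\kappa+d)/2})$ cells and boundedly many signs and bits. If $\kappa\le3$, this is a finite number. If $\kappa\ge4$, there are also $O(\varepsilon^{-(\kappa-4)/2})$ values of $\tilde s''$, and $H$ is bounded by an arbitrarily small power of $1/\varepsilon$. Rescaling $\varepsilon$ by a constant completes the proof. ■

**COROLLARY 3** *A symmetric cone has an exact finite orthant model if and only if each irreducible factor is a ray, a second order cone, a real semidefinite cone of order at most five, or the complex semidefinite cone of order three.*

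**Proof:** A model of a product restricts to each factor. Conversely, the sender can choose a factor with probability equal to the trace of the corresponding component of $x$, name it, and use its model. The exceptional algebra contains the quaternionic $3\times3$ algebra with the same identity and trace, and that algebra has $\kappa=4$. Now apply Theorem 1. ■

For a finite real array $A=(A_{ilj})$, consider the bilinear program

$$\operatorname{val}(\mathcal K,A)=\max\Big\{\sum_{i,l,j}A_{ilj}\langle x_i,z_{lj}\rangle:\ x_i,z_{lj}\in\mathcal K,\ \operatorname{tr}x_i=1,\ \sum_jz_{lj}=e\Big\},$$

and put $\|A\|=\sum_{i,l}\max_j|A_{ilj}|$.

**COROLLARY 4** *Statements 1 and 2 of Theorem 1 remain true if $N(\varepsilon)$ denotes the least $N$ such that*

$$\operatorname{val}(\mathcal K,A)\le\operatorname{val}(\mathbb R^N_+,A)+\varepsilon\|A\|\qquad\text{for every }A.$$

**Proof:** A model gives this inequality by averaging. Conversely, suppose that the inequality holds. By separation, every array $(\langle x_i,z_{lj}\rangle)$ is within $\varepsilon$ of a convex combination of orthant arrays, in the dual norm $\max_{i,l}\sum_j|\cdot|$. Apply this to an $\varepsilon$-net of primitive idempotents $c$ and to the measurements $(c,e-c)$. Rounding inputs to the net gives a test scheme of size $N$ and error $O(\varepsilon)$, to which Corollaries 1 and 2 apply. ■

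**COROLLARY 5** *Fix $r\ge4$. With shared randomness, the least worst-case number of classical bits that simulates the transmission and measurement of an $r$-level quantum system within $\varepsilon$ is*

$$(r-4+o(1))\log_2(1/\varepsilon)\qquad(\varepsilon\to0).$$

*This holds for both one-way and interactive protocols.*

**Proof:** Take $d=2$ in Theorem 1. A protocol that exchanges at most $B$ bits has at most $2^B$ transcripts. ■

Thus two qubits need an unbounded number of bits, but only $o(\log(1/\varepsilon))$. We have not determined the precise rate of growth at $\kappa=4$, nor the exponent of the exceptional cone.

## References

[1] F. Alizadeh, J.-P. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[2] F. Alizadeh and Y. Xia. The Q method for the second-order cone programming. Extended abstract, Rutgers University.

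[3] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 42:1327–1363, 2013.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32:331–332, 1946.

[5] R. Castellano, P. Sekatski, and N. Brunner. The cost of classically simulating quantum communication is as high as it could be. arXiv:2610.19060, 2026.

[6] A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 240, 2025.

[7] C. de Gois, T. S. R. Santos, and C. Vieira. Quantum communication and Bell nonlocality require infinite classical communication to simulate. arXiv:2609.04182, 2026.

[8] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[9] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *Proc. 43rd ACM STOC*, pages 31–40, 2011.

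[10] A. Logunov and D. Zakharov. A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint, 2025.

[11] S. Massar, D. Bacon, N. J. Cerf, and R. Cleve. Classical simulation of quantum entanglement without local hidden variables. *Phys. Rev. A*, 63:052305, 2001.

[12] C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.

[13] O. Regev and B. Toner. Simulating quantum correlations with finite communication. *SIAM J. Comput.*, 39:1562–1580, 2009.

[14] M. J. Renner, A. Tavakoli, and M. T. Quintino. Classical cost of transmitting a qubit. *Phys. Rev. Lett.*, 130:120801, 2023.

[15] B. F. Toner and D. Bacon. Communication cost of simulating Bell correlations. *Phys. Rev. Lett.*, 91:187904, 2003.
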